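# STABLE SHARES IN LINEAR MATCHING MARKETS: NEAR-TIGHT BOUNDS IN THE DIMENSION AND THE NUMBER OF ARM RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When preferences in a matching market may be tied or nearly tied, no learning algorithm can promise every player its best stable reward. We determine what fraction of that reward can be promised in contextual markets, up to a factor polylogarithmic in the dimension. We assume fixed $d$-dimensional arm contexts, linear mean rewards in $[0,1]$, and known strict arm rankings, at most $L$ of them distinct. For $N$ players, let $h=\lceil\log 2L\rceil$ and
$$\Phi=\min\big\{\sqrt{h(d+h)}\,\log 2d,\ \log 2N\big\}.$$
We give a decentralized polynomial-time algorithm under which every player earns an $\Omega(1/\Phi)$ fraction of its best stable reward, with regret $\tilde O(\sqrt{(N+d)T})$ and no gap assumption. The matchings it plays need not be stable. We also prove that no algorithm can guarantee more than an $O(\log^4(2d)/\Phi)$ fraction. Under a common arm ranking, the optimal fraction over markets of all sizes is therefore $\tilde\Theta(1/\sqrt d)$, whereas the previous guarantee $\Theta(1/\log N)$ vanishes as the market grows. With unrestricted rankings, a loss of order $\log N$ is necessary even in dimension one.

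## 1 INTRODUCTION

Bandit learning in two-sided markets asks how players with unknown preferences can reach a stable outcome through repeated matches (Gale & Shapley, 1962; Liu et al., 2020). Anonymous (2027) proposed linear arm features as a way to make such learning scale. Their algorithms replace the number of arms $K$ by the dimension $d$ in the leading regret term, both with and without ties.

Two obstacles to scaling remain. First, those bounds grow as $1/\Delta^2$, where $\Delta$ is a minimum preference gap. For strict preferences this gap is $O(1/N)$, and similar contexts can make it arbitrarily small. Second, with ties each player is compared only with its *worst* stable arm, which may be worthless even when its best stable arm is excellent.

Both obstacles have the same cause. If one player is almost indifferent between two arms, its choice can decide which of two other players gets a valuable arm. A learner that cannot resolve the comparison must share the reward between them. Lin et al. (2025) showed that in tabular markets every player can be given a $\Theta(1/\log N)$ fraction of its best stable reward. This is optimal even when all arms rank the players identically.

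We ask whether features remove the market size from this fraction. The answer depends on the dimension and on the number of distinct arm rankings. Our contributions are as follows.

1. We give a decentralized algorithm that attains an $\Omega(1/\Phi)$ fraction in every linear market with at most $L$ rankings (Theorem 4.1). For fixed $d$ and $L$, this fraction is bounded below independently of $N$, $K$, $T$ and the gaps.
2. We construct markets showing that this fraction is optimal within $O(\log^4 2d)$ for every $d$, $L$ and $N$ (Theorem 4.2). For $d\ge4$, the obstruction persists under strict preferences.
3. We compute the required lottery in polynomial time, without enumerating stable matchings (Theorem 5.1).

Like the guarantee of Lin et al. (2025), ours concerns each player's total reward. It does not make each round stable.

## 2 RELATED WORK

**Bandit Learning in Matching Markets.** Liu et al. (2020) introduced stable regret. Sankararaman et al. (2021) proved gap-dependent lower bounds under serial dictatorship, which is the case $L=1$. Kong & Li (2023) obtained $O(K\log T/\Delta^2)$ player-optimal regret for general strict preferences.

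**Matching with Indifference.** Kong et al. (2025) compare each player with its worst stable arm. The closest work to ours is Lin et al. (2025). They define the optimal stable share (OSS) ratio, prove that its worst-case value is $\Theta(\log N)$, and learn the corresponding fraction with regret $\tilde O(K^{1/3}T^{2/3})$. They also show that lotteries restricted to stable matchings can lose a factor $\Omega(N)$. We use their benchmark, and Lemma D.1 adapts their doubling argument.

**Contextual Matching Markets.** We use the fixed-context model of Anonymous (2027). Parikh et al. (2024) and Lin et al. (2026) study changing contexts, the latter with an approximate benchmark when gaps are small. Ge et al. (2025) obtain dimension-dependent distortion bounds in linear social choice, where there are no capacity or stability constraints. We know of no earlier bound on the OSS ratio in terms of the dimension. Appendix A compares the guarantees.

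## 3 PROBLEM SETTING

There are $N$ players and $K\ge N$ arms. Arm $j$ has a known context $C_j\in\mathbb R^d$, and player $i$ has an unknown vector $\theta_i^*$. The mean rewards are $\mu_{ij}=\langle\theta_i^*,C_j\rangle\in[0,1]$, and ties among them are allowed.

Each arm has a known strict ranking of the players. An indifferent arm is represented by its fixed tie-breaking order, and stability refers to that order. At most $L$ distinct rankings occur. Every market satisfies this with $L=K$.

In each round, every player proposes to an arm or abstains, and each arm accepts its highest-ranked proposer. If $j$ accepts $i$, the reward $X_i(t)$ is $\mu_{ij}$ plus independent, centered, $1$-subgaussian noise. Unmatched players receive $0$. Players know their indices and observe the realized matching, but see only their own rewards.

A pair $(i,j)$ *blocks* a matching $m$ if $\mu_{ij}>\mu_{i,m_i}$ and $j$ is unmatched or ranks $i$ above its partner. A matching of all players is *stable* if no pair blocks it. Define
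$$\mu_i^*=\max_{m\text{ stable}}\mu_{i,m_i},\qquad \mathrm{Reg}_i^\alpha(T)=\alpha T\mu_i^*-\mathbb E\sum_{t=1}^T X_i(t).$$
With strict preferences and $\alpha=1$, this is the player-optimal stable regret. The *OSS ratio* of a market is the least $\rho$ such that some lottery over matchings gives every player $i$ expected reward at least $\mu_i^*/\rho$.

Throughout, $\log$ has base two, $h$ and $\Phi$ are as in the abstract, and implied constants are absolute. We set
$$\Lambda=\lceil\log 4N\rceil,\qquad \gamma=1/(2\Lambda^3).$$

## 4 ALGORITHM FOR MARKETS WITH ARBITRARY GAPS

Contextual Explore-then-Share (CETS) estimates the rewards from at most $3d$ arms. The players publish their estimates through their actions, and then all compute the same lottery.

**Algorithm 1: CETS, from the view of player $i$**

1. Work in the span of the contexts. Use Lemma E.1 to choose a set $S$ of at most $3d$ arms such that $\|C_j\|_{V^{-1}}^2\le2$ for all $j$, where $V=\sum_{a\in S}C_aC_a^\top$.
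2. Set $H=\max\{N,|S|\}$ and $n=\lfloor T/(4H)\rfloor$. Arrange $S$ in $H$ slots, leaving any extra slots empty. In round $t\le nH$, use slot $(i+t)\bmod H$.
3. Clip each sample mean to $[-1,2]$ and round it to a multiple of $1/T$, obtaining $Y_{ia}$. Broadcast these numbers in binary, proposing to arm $i$ for a one and abstaining for a zero.
4. Set $\eta=\sqrt{4\ln(4NKT)/n}$ and $\zeta=6\eta/\gamma$. For every player $k$ and arm $j$, compute
$$U_{kj}=C_j^\top V^{-1}\sum_{a\in S}C_aY_{ka}+\zeta.$$
5. Run Algorithm 2 on $U$ with rank bound $d+1$. If $T'$ rounds remain, play each matching of weight $\lambda$ for $\lfloor\lambda T'\rfloor$ rounds.

If $n=0$ or $U$ has a negative entry, the players use any fixed matching. The shift $\zeta$ turns additive estimation error into small multiplicative error, at the cost of one dimension.

### 4.1 Theoretical Results

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for $\alpha=c/\Phi$, every market of Section 3 and every player $i$, CETS satisfies*
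$$\mathrm{Reg}_i^\alpha(T)=O\Big(\log^3(2N)\sqrt{(N+d)\,T\log(2NKT)}\Big).$$

The proof is in Appendix B. The main content is the value of $\alpha$. The $\sqrt T$ rate comes from exploring for a constant fraction of the horizon, which costs only a constant factor in $\alpha$.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold for all $d,L,N$ and all $\alpha\ge C\log^4(2d)/\Phi$.*

*(a) There is a market in which every algorithm, even a centralized one that knows the means, has $\max_i\mathrm{Reg}^\alpha_i(T)\ge\alpha T/2$ for every $T$.*

*(b) Let $d\ge4$ and let the noise be standard Gaussian. There are fixed contexts and rankings such that, for every algorithm and every $T$, some preference vectors with no ties give $\max_i\mathrm{Reg}^\alpha_i(T)\ge\alpha T/4$.*

The proof is in Appendix C. To reserve a valuable arm for one player, a stable matching must compensate every higher-ranked player who wants it. In low dimension, many unrelated players want it a little, and the arms that compensate them attract further players. The construction contains this cascade with a hierarchy of cheaper arms, each shared among many players.

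Proposition C.3 and Theorem 5.1, applied to $U=\mu$, also give a statement that involves no learning.

**Corollary 4.3.** *The largest OSS ratio among the markets of Section 3 with parameters $d,L,N$ is $O(\Phi)$ and $\Omega(\Phi/\log^4 2d)$.*

**Discussion under serial dictatorship.** For $L=1$ and unrestricted market size, the worst OSS ratio lies between $\Omega(\sqrt d/\log^3 2d)$ and $O(\sqrt d\log 2d)$. It remains $\tilde\Theta(\sqrt d)$ when $L$ is polynomial in $d$. A strict market with $L=1$ has a unique stable matching, so in that case Theorem 4.2(b) also applies to the worst-stable-arm benchmark.

**Discussion under the tabular case.** For one-hot contexts, $\Phi=\Theta(\log 2N)$, and we recover the order of the fraction of Lin et al. (2025). Our fraction is asymptotically larger whenever $\sqrt{h(d+h)}\log 2d=o(\log N)$. Some limit on the rankings is needed for any such gain, since $d=1$ and $L\ge N$ already force a ratio of $\Omega(\log N)$.

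## 5 ALGORITHM FOR SHARING WITH COMPUTATIONAL EFFICIENCY

Let $U$ be a nonnegative $N\times K$ matrix of rank at most $d$. We may assume $d\le N$. Call a matching $m$ of all players *$\gamma$-envy-free* if
$$U_{i,m_i}\ge(1-\gamma)U_{i,m_k}\quad\text{whenever arm }m_k\text{ ranks }i\text{ above }k.$$
Every matching that is stable for $U$ has this property. Let $P^*$ be the set of pairs that occur in some $\gamma$-envy-free matching.

The algorithm maintains a superset $P$ of $P^*$. It tries to give every player a fixed fraction of its best value in $P$. If this fails, the dual solution identifies a pair that can safely be deleted. This follows the round-or-cut pattern of Carr et al. (2000).

Let $\rho=C_0\Phi$ for a large absolute constant $C_0$, and let $r_0=\lceil\log4d\rceil$. If the first term attains the minimum in $\Phi$, let $\beta$ be the largest power of two not exceeding $\frac15\sqrt{h/(d+h)}$. Otherwise let $\beta=1/2$. Put $\beta_{r_0}=\beta$, and $\beta_r=1-1/(2r^2)$ for $r>r_0$.

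**Algorithm 2: Share**

Start with $P=[N]\times[K]$ and repeat the following steps, breaking all ties by index.

1. **Solve.** Let $u_i=\max\{U_{ij}:(i,j)\in P\}$. Seek $x\ge0$, with row and column sums at most $1$, such that $\sum_jx_{ij}U_{ij}\ge u_i/\rho$ for all $i$. If it exists, return it as a lottery.
2. **Price.** Otherwise, Farkas' lemma gives $y,p,s\ge0$ with
$$W_{ij}:=y_iU_{ij}\le p_j+s_i,\qquad \sum_iw_i>\rho Z,\tag{1}$$
where $w_i=y_iu_i$ and $Z=\sum_jp_j+\sum_is_i$. Set aside the players with $w_i\le Z/N$ or $w_i\le16s_i/\beta$.
3. **Form classes.** For each other player $i$, let $q$ be the power of two with $q\le w_i<2q$. Let $r_q(j)$ be the least integer $r\ge r_0$ with $p_j\le2^rq$. The *target* $j_i$ maximizes $(1+1/r_q(j))W_{ij}$ subject to $(i,j)\in P$. Put $i$ in class $(q,r)$, where $r=r_q(j_i)$, and set $\tau_i=\beta_rW_{i,j_i}$.
4. **Choose leaders.** For each class and each ranking, scan the members whose targets use that ranking, from lowest-ranked to highest. Player $i$ follows an earlier leader $k$ of this scan if $W_{i,j_k}\ge\tau_i$. If there is none, $i$ becomes a leader and follows itself.
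5. **Find a crowded class.** For a class $G$ with $n$ leaders, let $b=\lceil\log n\rceil$. For $0\le t\le b$, define
$$E_t(i)=\{j:(i,j)\in P,\ W_{ij}\ge(1-\gamma)^{b+1-t}\tau_i\},\qquad A=\bigcup_{i\in G}E_0(i).$$
Choose a class with $|G|>(b+1)|A|$.
6. **Delete a pair.** Make passes $t=1,\dots,b$. In pass $t$, each arm $j\in A$ in turn removes its highest-ranked remaining player $i\in G$ with $j\in E_t(i)$, if there is one. Take a leader $k$ with the most surviving followers, and delete $(k,j_k)$ from $P$.

### 5.1 Theoretical Results

**Theorem 5.1.** *Let $U$ be nonnegative with rank at most $d$, and suppose that at most $L$ rankings occur. Algorithm 2 solves at most $NK+1$ linear programs and performs polynomially many other operations. It returns a lottery over at most $N+1$ matchings in which each player $i$ has expected $U$-value at least*
$$\frac1{C_0\Phi}\max\{U_{ij}:(i,j)\in P^*\}.$$

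The proof is in Appendix D. Low rank bounds the number of leaders, and the doubling argument loses only the logarithm of that number. The price classes remove any dependence on the range of the entries of $U$.

## 6 CONCLUSION

In linear markets with fixed contexts and $L$ arm rankings, the fraction of the best stable reward that can be guaranteed without a gap assumption is $1/\Phi$, up to a factor $O(\log^4 2d)$. With few rankings, features remove the market size from this fraction. With unrestricted rankings they do not. The remaining logarithmic factors and the optimal additive regret are open.

## A TABLE OF COMPARISONS

| Reference | Setting | Benchmark | Regret |
|---|---|---|---|
| Kong & Li (2023) | tabular, strict | $\mu_i^*$ | $O(K\log T/\Delta^2)$ |
| Kong et al. (2025) | tabular, ties | worst stable reward | $O(NK\log T/\Delta^2)$ |
| Anonymous (2027) | linear, ties | worst stable reward | $O(Nd\log T/\Delta^2)$ |
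| Lin et al. (2025) | tabular, any gaps | $\Omega(\mu_i^*/\log N)$ | $\tilde O(K^{1/3}T^{2/3})$ |
| Theorem 4.1 | linear, any gaps | $c\mu_i^*/\Phi$ | $\tilde O(\sqrt{(N+d)T})$ |
| Theorem 4.2 | linear, any gaps | $C\mu_i^*\log^4(2d)/\Phi$ | linear in $T$ in the worst case |

## B PROOF OF THEOREM 4.1

We may assume that $T$ exceeds a large constant times $(N+d)\log(2NKT)$, since otherwise the bound follows from $\mathrm{Reg}^\alpha_i(T)\le T$. Then $n\ge T/(8H)$ and $\eta\le1$. The broadcast takes $|S|\lceil\log(3T+1)\rceil\le T/4$ rounds, so $T'\ge T/2$.

Exploration has no collisions and gives each player $n$ samples of each arm in $S$. The coefficient vector $(C_j^\top V^{-1}C_a)_{a\in S}$ has squared norm $\|C_j\|^2_{V^{-1}}\le2$. The errors of the sample means and of the unrounded least-squares predictions are therefore subgaussian with variance proxy $2/n$.

By a union bound, with probability at least $1-1/T$ all these errors are at most $\eta$. Work on this event. Clipping has no effect, and rounding changes each prediction by at most $\sqrt{6d}/T\le\eta$. Thus $|U_{ij}-\zeta-\mu_{ij}|\le2\eta$, which gives
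$$U_{ij}\ge4\eta/\gamma,\qquad \mu_{ij}\le U_{ij}\le\mu_{ij}+2\zeta.$$

Let $m$ be stable for $\mu$, and suppose that $m_k$ ranks $i$ above $k$. Then
$$U_{i,m_i}\ge U_{i,m_k}-4\eta\ge(1-\gamma)U_{i,m_k}.$$
So $m$ is $\gamma$-envy-free for $U$. Since $U$ has rank at most $d+1$, Theorem 5.1 gives each player expected $U$-value at least $\mu_i^*/\rho$, with $\rho=O(\Phi)$. Its true expected reward under the lottery is at least $\mu_i^*/\rho-2\zeta$.

Rounding the schedule loses at most $N+1$, and the failure event costs at most $1$. Hence, for $\alpha\le1/(2\rho)$,
$$\mathrm{Reg}^\alpha_i(T)\le2\zeta T+N+2.$$
Substituting $\zeta=12\Lambda^3\eta$ completes the proof. ∎

## C PROOF OF THEOREM 4.2

We first build a device that lets many players share few arms. Its expansion estimate is the standard one of Pinsker (1973). Below we also use the Chernoff bound $\Pr(Y>2\mathbb EY)\le e^{-\mathbb EY/3}$ for binomial $Y$.

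**Lemma C.1.** *Let $r$ divide $n$. Each $x\in[n]$ can be given a set $\Gamma(x)$ of three labels, out of $3n/r$ labels in total, so that the following holds. Every $X\subseteq[n]$ with $|X|\le2^{-9r}n$ has a superset $X^+$ and an injection $\phi$ on $X^+$ such that, for all $x\in X^+$:*

- *$\phi(x)\in\Gamma(x)$;*
- *if $x'<x$ and $\phi(x)\in\Gamma(x')$, then $x'\in X^+$.*

*Proof.* Split $[n]$ into $r$ consecutive stages of size $n_0=n/r$. Use the labels $[3]\times[n_0]$. For each stage and each $a\in[3]$, assign labels by an independent uniform bijection from the stage to $\{a\}\times[n_0]$.

For $y\le n_0/(100r)$, the probability that some $y$ elements have at most $y$ labels in total is at most
$$\binom{rn_0}{y}\binom{3n_0}{y}(y/n_0)^{3y}\le(3e^2ry/n_0)^y\le4^{-y}.$$
These probabilities sum to less than one. Fix an outcome in which Hall's condition holds for all sets of size at most $n/(100r^2)$.

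Starting from $X$, process the stages from last to first. Add every element of the current stage that shares a label with an included element of a later stage. A label occurs once per stage, so each step multiplies the size by at most four. The resulting set has $|X^+|\le2^{-7r}n\le n/(100r^2)$, and Hall's theorem gives $\phi$. The second property holds because elements of the same stage share no label. ∎

### C.1 The market

Fix integers $0\le\ell_0\le J$ with $J\ge1$. Put $k=J-\ell_0$ and $s=10^4k2^J$. We describe rewards on the scale $[0,2^{J+1}]$ and normalize them at the end.

**Players.** The $N_0$ players are the binary strings of length $40\cdot2^J$, in lexicographic order. For $1\le v\le J$, a *$v$-block* is the set of players with a given prefix of length $40\cdot2^v$. The only $0$-block is the set of all players. For $\ell<v$,
$$2^{20\cdot2^v}\le\#\{v\text{-blocks in an }\ell\text{-block}\}\le2^{40\cdot2^v},\tag{2}$$
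and this number is a power of two.

**Families of arms.** A *family* is an integer pair $(\ell,g)$ with $\ell\ge\ell_0$, $g\ge2$ and $\ell+2g\le J+3$. There are at most $k^2$ families. For each, write
$$u=\ell+g,\qquad v=\min\{J,J+3-g\}.$$
Then $u\le J+1$ and $v\ge u-1>\ell$.

In each $\ell$-block $B$, apply Lemma C.1 to the ordered $v$-blocks, with $r=2^u$. Divisibility follows from (2). For each label $z$, create as many identical arms of type $(B,z)$ as a $v$-block has players. The family has $3N_0/2^u$ arms.

**Codewords.** Within a family, give each label $z$ a word $c_z\in[2^{g+2}]^s$, so that distinct labels agree in at most $2^{-g-1}s$ positions. Uniformly random words have this property with positive probability. Indeed, there are at most $2^{640\cdot2^{J-g}}$ pairs of labels, and each pair fails with probability at most $\exp(-s2^{-g-2}/3)\le\exp(-800\cdot2^{J-g})$.

**Keys.** For each family, each position $p\in[s]$, each $t\in\{\ell_0+1,\dots,u\}$ and each $\min\{t,\ell\}$-block, draw an independent fair bit. The *key* $\kappa_B(p)\in\{0,1\}^{u-\ell_0}$ of an $\ell$-block $B$ lists these bits, indexed by $t$, for the blocks that contain $B$.

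**Contexts.** Each family has its own coordinates, indexed by triples (position, key, symbol).

An arm of type $(B,z)$ has entry $2^u/s$ at the coordinates $(p,\kappa_B(p),c_z(p))$ for $p\in[s]$, and is zero everywhere else. A player in the $v$-block $x\subseteq B$ has weight $1$ at the coordinates $(p,\kappa_B(p),c_z(p))$ for $p\in[s]$ and $z\in\Gamma(x)$. Its other weights in this family are zero.

An arm of type $(B,z)$ is therefore worth at most $2^u$ to every player. More precisely:

- **(R1)** It is worth exactly $2^u$ to a player in $B$ whose $v$-block has label $z$.
- **(R2)** It is worth at most $3\cdot2^{-g-1}2^u\le2^{\ell+1}$ to any other player in $B$.
- **(R3)** To a player in another $\ell$-block $B'$, it is worth at most $2^u$ times the fraction of positions $p$ with $\kappa_{B'}(p)=\kappa_B(p)$.

**Base and null arms.** One further coordinate defines *base arms*, worth $2^{\ell_0+1}$ to every player. If $\ell_0=0$, create $N_0$ of them. Otherwise, apply Lemma C.1 to all $\ell_0$-blocks with $r=2^{\ell_0}$, and for each label create as many base arms as an $\ell_0$-block has players. Finally, add $N_0$ *null arms* with context zero.

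**Rankings.** Every arm ranks its *home set* first and the other players afterwards, each part in lexicographic order.

- For a family arm of type $(B,z)$, the home set is the $\ell_0$-block containing $B$.
- For a base arm with $\ell_0\ge1$, it is the union of the $\ell_0$-blocks having the arm's label.
- For all other arms, it is the set of all players.

**Parameters.** There is one ranking if $\ell_0=0$. Otherwise there are at most $3\cdot2^{40\cdot2^{\ell_0}}\le2^{41\cdot2^{\ell_0}}$ rankings.

A family uses $s2^{\ell+2g+2-\ell_0}$ coordinates. Summing over $\ell$, and then over at most $k$ values of $g$, bounds the dimension by
$$1+ks2^{k+6}\le1+10^6k^24^k2^{\ell_0}.\tag{3}$$

In any matching, each family contributes total reward at most $3N_0$, and the base arms contribute at most $6N_0$. The total reward is thus at most
$$(3k^2+6)N_0.\tag{4}$$

### C.2 Half of the players have a stable arm of maximum value

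**Lemma C.2.** *For some choice of the keys, at least $N_0/2$ players have $\mu_i^*=2^{J+1}$.*

*Proof.* Fix a player $i^*$, and let $B_\ell$ denote its $\ell$-block. It suffices to show that $\mu^*_{i^*}=2^{J+1}$ with probability at least $1/2$.

*Step 1: accidental agreements are rare.* Consider a family $f=(\ell,g)$ with $u=\ell+g$, and a player $i\in B_{\ell'}\setminus B_{\ell'+1}$ with $\ell_0\le\ell'<\ell$. For $\ell'\le t\le u$, let $a_t$ count the positions at which the keys of $B_\ell$ and of $i$'s $\ell$-block agree in all bits of index at most $t$.

Bits of index at most $\ell'$ are shared, and the later bits are independent. Hence $a_t\sim\mathrm{Bin}(s,2^{\ell'-t})$.

Say that $i$ raises an *alarm* at $(f,t)$ if $a_t>s2^{\ell'-t+1}$. This requires $t\ge\ell'+2$. In that case, put $i$ in the set $X(\ell',g')$, where
$$g'=u-t+2.$$
Since $2\le g'\le k+1$, there are at most $k^2$ such sets. Write $u'=\ell'+g'$ and $v'=\min\{J,J+3-g'\}$.

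The alarm depends only on the $\min\{t,\ell\}$-block of $i$. Moreover, $t=u+2-g'\le J+3-g'$, so $\ell'<\min\{t,\ell\}\le v'$. Therefore $X(\ell',g')$ is a union of $v'$-blocks inside $B_{\ell'}$.

Because $u\le J+1$, we have $\mathbb Ea_t=s2^{u'-u-2}\ge1250k2^{u'}$. The alarm thus has probability at most $\exp(-400k2^{u'})$. Each family contributes at most one value of $t$ to a given set $X(\ell',g')$. By Markov's inequality and a union bound, with probability at least $1-k^4e^{-360k}\ge1/2$,
$$|X(\ell',g')|<2^{-40\cdot2^{u'}}|B_{\ell'}|\quad\text{for all }\ell',g'.\tag{5}$$

Assume (5) from now on. If $(\ell',g')$ is not a family, then $v'\le J+3-g'<u'$. By (2), even one $v'$-block would violate (5). So every nonempty $X(\ell',g')$ is indexed by a family.

*Step 2: a matching.* For each family $(\ell,g)$, take the $v$-blocks of $B_\ell$ that lie in $X(\ell,g)$. If $g=2$, also take those that lie in $B_{\ell+1}$. With $r=2^u$, (2) and (5) bound their density in $B_\ell$ by $2^{-40r}+2^{-10r}\le2^{-9r}$.

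Lemma C.1 gives $X^+$ and $\phi$. For each $x\in X^+$, offer the arms of type $(B_\ell,\phi(x))$ to the players of $x$, one arm each.

If $\ell_0=0$, offer every player its own base arm. Otherwise, offer base arms by the same procedure, starting from $X=\{B_{\ell_0}\}$.

No arm is offered twice. Let $m$ give each player its best offer, or a separate null arm if it has none. The base arms and the families with $g=2$ ensure that
$$\text{every player in }B_\ell\text{ receives at least }2^{\ell+1},\qquad\ell_0\le\ell\le J.\tag{6}$$
In particular, $i^*$ receives $2^{J+1}$.

*Step 3: no matched arm is in a blocking pair.* Suppose that a matched arm $j$ ranks $i$ above its partner. The partner lies in the home set of $j$, so $i$ lies there too and precedes the partner lexicographically. We show that $\mu_{i,m_i}\ge\mu_{ij}$.

This is immediate for a null arm. If $j$ is a base arm, then $i$ was also offered a base arm. For $\ell_0\ge1$, this follows from the second property in Lemma C.1.

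Now let $j$ have type $(B_\ell,z)$ in the family $f=(\ell,g)$. Then $i\in B_{\ell_0}$, and there are four cases.

- **$i\in B_\ell$, and its $v$-block has label $z$.** That block equals or precedes the partner's block, so it lies in $X^+$. By (R1), $i$ was offered $2^u\ge\mu_{ij}$.
- **$i\in B_\ell$, and its $v$-block does not have label $z$.** Apply (R2) and (6).
- **$i\in B_{\ell'}\setminus B_{\ell'+1}$ with $\ell'<\ell$, and $i$ raises no alarm for $f$.** Then $a_u\le s2^{\ell'-u+1}$, so (R3) gives $\mu_{ij}\le2^{\ell'+1}$. Apply (6).
- **As in the previous case, but $i$ first raises an alarm for $f$ at $t$.** Then $a_u\le a_{t-1}\le s2^{\ell'-t+2}$. By (R3), $\mu_{ij}\le2^{\ell'+g'}$ with $g'=u-t+2$. Since $i\in X(\ell',g')$, the family $(\ell',g')$ offered it this value.

By Lemma E.3, some stable matching is at least as good as $m$ for every player. It gives $i^*$ the value $2^{J+1}$. ∎

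### C.3 Completing the proof

**Proposition C.3.** *For all $d,L,N$, there is a market with a nonempty set $G$ of players such that $\mu_i^*=1$ for all $i\in G$, while every matching gives $G$ an average reward of at most $\varepsilon=O(\log^4(2d)/\Phi)$.*

*Proof.* If $\Phi=O(\log2d)$, the market with all means equal to one suffices, with $\varepsilon=1$. In particular, we may assume $\log N\ge40$.

Let $\ell_0$ be the largest positive integer with $41\cdot2^{\ell_0}\le\log\min\{L,N\}$, or zero if there is none. Then $2^{\ell_0}=\Omega(\min\{h,\log2N\})$.

Let $k\ge0$ be the largest integer for which the right side of (3) is at most $d$ and $40\cdot2^{\ell_0+k}\le\log N$. Put $J=\ell_0+k$, and note that $k\le\log d$. By maximality, either $2^J=\Omega(\log N)$ or $(k+1)^24^J=\Omega(d2^{\ell_0})$. Together with $2^J\ge2^{\ell_0}$, this gives
$$(k+1)2^J=\Omega\big(\min\{\sqrt{h(d+h)},\log2N\}\big)=\Omega(\Phi/\log2d).$$

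If $J=0$, then $\Phi=O(\log 2d)$ and we are done. Otherwise, take the market of Lemma C.2 and divide its rewards by $2^{J+1}$. Pad it to $N$ players with players who have zero preference vectors and are ranked last, adding one null arm for each. Pad the contexts with zeros. The proof of Lemma C.2 is unaffected.

Let $G$ be the set of players with $\mu_i^*=1$. By (4), we may take $\varepsilon=(3k^2+6)/2^J$. ∎

*Proof of Theorem 4.2.* Choose $C$ so that $\alpha\ge2\varepsilon$. Under any algorithm, some $i\in G$ has expected total reward at most $\varepsilon T$. This proves (a).

For (b), use Proposition C.3 in dimension $d-3$, which changes $\Phi$ by at most a constant factor. Append $(1,j,j^2)$ to the context of arm $j$. Given the algorithm and $T$, choose $i\in G$ as above and a stable matching $m$ with $\mu_{i,m_i}=1$. For each player $a$, define
$$\mu^\delta_{aj}=(1-\delta)\mu_{aj}+\delta\Big(1-\frac{(j-m_a-1/4)^2}{K^2}\Big).$$
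These means are linear in the extended contexts and lie in $(0,1]$.

For small $\delta>0$, they have no ties, preserve every strict comparison, and place $m_a$ first within its former tie class. Hence $m$ remains stable, and the best stable reward of $i$ is at least $1-\delta$.

The KL divergence between the interaction laws under $\mu$ and $\mu^\delta$ is at most $NT\delta^2/2$. By Pinsker's inequality, the expected total reward of $i$ converges to its value under $\mu$ as $\delta\to0$. Its regret is therefore at least $\alpha T/4$ for small enough $\delta$. ∎

## D PROOF OF THEOREM 5.1

By Lemma D.2, Step 5 always finds a class. By Lemma D.1, the deletion in Step 6 preserves $P\supseteq P^*$. The set $P^*$ contains the pairs of a stable matching, so every $u_i$ remains defined.

The algorithm therefore stops after at most $NK$ deletions, with $u_i\ge\max\{U_{ij}:(i,j)\in P^*\}$. The Birkhoff–von Neumann decomposition writes $x$ as a lottery over possibly partial matchings. Carathéodory's theorem reduces the support to $N+1$ matchings while preserving the $N$ expected values. Both steps take polynomial time. It remains to prove the two lemmas.

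**Lemma D.1.** *If $P\supseteq P^*$ and $|G|>(b+1)|A|$, the pair deleted in Step 6 is not in $P^*$.*

*Proof.* Each pass removes at most $|A|$ players, so more than $|A|$ survive. There are at most $2^b$ leaders, so the chosen leader $k$ has more than $2^{-b}|A|$ surviving followers.

Suppose that a $\gamma$-envy-free matching $m$ has $m_k=j_k$. Rescaling rows preserves the envy inequalities, so they also hold for $W$. Let $X_t$ consist of the players $i\in G$ that survive $t$ passes and have $m_i\in E_t(i)$. These sets decrease with $t$, and $|X_0|\le|A|$.

Take $i\in X_t$ with $t\ge1$. In pass $t$, arm $m_i$ could have removed $i$. It therefore removed a player $i'$ that it ranks above $i$, with $m_i\in E_t(i')$. Then
$$W_{i',m_{i'}}\ge(1-\gamma)W_{i',m_i}\ge(1-\gamma)^{b+2-t}\tau_{i'}.$$
Also $(i',m_{i'})\in P^*\subseteq P$. Hence $i'\in X_{t-1}\setminus X_t$.

Distinct arms remove distinct players, so the map $i\mapsto i'$ is injective. Thus $|X_t|\le|X_{t-1}|/2$, and $|X_b|\le2^{-b}|A|$.

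Every follower $i$ of $k$ either equals $k$ or is ranked above $k$ by $j_k$. Hence $W_{i,m_i}\ge(1-\gamma)W_{i,j_k}\ge(1-\gamma)\tau_i$. All surviving followers of $k$ therefore lie in $X_b$, a contradiction. ∎

**Lemma D.2.** *If $C_0$ is large enough, (1) implies that some class has $|G|>(b+1)|A|$.*

*Proof.* Suppose not. We show that $\sum_iw_i=O(\Phi)Z$, contradicting (1). Note that (1) forces $Z>0$.

The players set aside have total weight at most $(1+16/\beta)Z=O(\Phi)Z$. For a player $i$ in class $(q,r)$, the definitions give
$$q>Z/(2N),\qquad s_i<\beta q/8,\qquad W_{i,j_i}\ge q/2,\qquad r\le\Lambda.$$
There are at most $N$ leaders, so $b+1\le\Lambda$. Consequently,
$$(1-\gamma)^{b+1}\ge1-\frac1{2\Lambda^2}\ge1-\frac1{2r^2}.\tag{7}$$

*There are few leaders.* Let $k_1,k_2,\dots$ be the leaders of one scan, in order. Consider the matrix whose $(a,a')$ entry is $W_{k_a,j_{k_{a'}}}/W_{k_a,j_{k_a}}$. It has rank at most $d$ and unit diagonal, and its entries below the diagonal are less than $\beta_r$. By (1), all its entries are at most $(2^rq+q)/(q/2)\le2^{r+2}$.

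Each class has at most $L$ scans. If the first term attains the minimum in $\Phi$, we apply Lemma E.2(b) with $k=h$ for $r=r_0$, and Lemma E.2(a) for $r>r_0$. This gives $b+1\le D_r$, where
$$D_{r_0}=O(h\log2d),\qquad D_r=O(h+dr)\quad(r>r_0).$$
If the second term attains the minimum, we use $D_r=\Lambda$ for all $r$.

*The arms of $A$ are expensive.* Let $j\in E_0(i)$. If $r=r_0$, then (7) gives $W_{ij}\ge\beta q/4$. By (1), $p_j>\beta q/8$.

If $r>r_0$, then (7) gives $W_{ij}>(1-1/r^2)W_{i,j_i}$. Were $r_q(j)\le r-1$, we would have
$$\Big(1+\frac1{r_q(j)}\Big)W_{ij}>\frac r{r-1}\Big(1-\frac1{r^2}\Big)W_{i,j_i}=\Big(1+\frac1r\Big)W_{i,j_i},$$
contrary to the choice of $j_i$. Hence $r_q(j)\ge r$, and $p_j>2^{r-1}q$.

*Summing the weights.* By assumption, class $(q,r)$ has total weight at most $2qD_r|A|$. The powers of two below any $x>0$ sum to less than $2x$. Summing over $q$ separately for each arm, the total weight of all classes is at most
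$$\Big(\frac{32D_{r_0}}{\beta}+\sum_{r>r_0}2^{3-r}D_r\Big)Z.$$
In the first case for $\Phi$, the first term in the bracket is $O(\sqrt{h(d+h)}\log2d)$. The sum is $O(h+\log2d)$, because $2^{r_0}\ge4d$. In the second case, both are $O(\Lambda)$. In either case the total is $O(\Phi)Z$. ∎

## E TECHNICAL LEMMAS

**Lemma E.1** (following Bhaskara et al., 2023). *Suppose that the contexts span $\mathbb R^d$. There is a set $S$ of at most $3d$ distinct arms with $\|C_j\|_{V^{-1}}^2\le2$ for all $j$, where $V=\sum_{a\in S}C_aC_a^\top$. For rational contexts, it can be found in polynomial time.*

*Proof.* Members of a spanning set $S$ satisfy $\|C_a\|_{V^{-1}}^2\le1$, and these values sum to $d$. If $K\le3d$, take all arms.

Otherwise, start with any spanning set of $3d$ arms. Some member $a$ has $\|C_a\|^2_{V^{-1}}\le1/3$. If $\|C_j\|^2_{V^{-1}}>2$, then $j\notin S$, and replacing $a$ by $j$ multiplies $\det V$ by more than $\frac23\cdot3=2$. The number of such swaps is polynomial in the bit length of the contexts. ∎

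The next lemma is a triangular form of known covering bounds. The use of tensor powers follows Alon (2009) and Barvinok (2012). The determinant update is the usual one in optimal design (Khachiyan, 1996).

**Lemma E.2.** *Consider an $n\times n$ matrix of rank at most $d$, with entries in $[0,M]$ and unit diagonal. Suppose that its entries below the diagonal are at most $\beta\in(0,1)$.*

*(a) We have $n\le(1+2M/(1-\beta))^d$.*

*(b) If $k\ge1$ is an integer and $\beta\le\frac15\sqrt{k/(d+k)}$, then $n\le2k\big(e(d+k)/k\big)^k\ln(M/\beta)$.*

*Proof.* (a) The columns lie in a space of dimension at most $d$. In the supremum norm, they have length at most $M$ and pairwise distance at least $1-\beta$. Comparing the volumes of balls gives the bound.

(b) The entrywise $k$-th power has rank $D\le\binom{d+k-1}{k}\le(e(d+k)/k)^k$. Thus $D\beta^{2k}\le(e/25)^k\le1/9$. Write its entries as $\langle\psi_a,x_b\rangle$, where the $x_b$ span $\mathbb R^D$.

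Let $V_*$ maximize the determinant on the convex hull $\mathcal V$ of the matrices $x_bx_b^\top$. Define
$$V_0=(\beta/M)^{2k}V_*,\qquad V_a=\frac{DV_{a-1}+x_ax_a^\top}{D+1}.$$

The matrix $V_{a-1}$ is a convex combination of $V_0$ and the $x_bx_b^\top$ with $b<a$. Hence $\psi_a^\top V_{a-1}\psi_a\le\beta^{2k}\le1/(9D)$. Since $\langle\psi_a,x_a\rangle=1$, Cauchy–Schwarz gives $\|x_a\|^2_{V_{a-1}^{-1}}\ge9D$. Therefore
$$\frac{\det V_a}{\det V_{a-1}}\ge10\Big(\frac D{D+1}\Big)^D\ge\frac{10}e>e.$$

Finally, $V_n$ is dominated in the semidefinite order by a member of $\mathcal V$, so $\det V_n\le\det V_*$. It follows that $e^n\le(M/\beta)^{2kD}$. ∎

**Lemma E.3** (standard; see Wu & Roth, 2018). *Let $m$ match all players, and suppose that no blocking pair contains a matched arm. Then some stable matching is at least as good as $m$ for every player.*

*Proof.* Break each player's ties so that $m_i$ comes first in its tie class, and run player-proposing deferred acceptance. The result is stable.

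Suppose that some player $i$ is rejected by $m_i$, and consider the first such rejection, in favor of a player $k$. Player $k$ has not yet been rejected by $m_k$, so it lists $m_i$ before $m_k$. By the tie-breaking rule, $\mu_{k,m_i}>\mu_{k,m_k}$. Then $(k,m_i)$ blocks $m$, a contradiction. Hence every player ends with an arm at least as good as $m_i$. ∎
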